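# Optimality of a Loss Function for Learning Label Distributions from Sampled Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Losses with a small Lipschitz constant and maximum value have been proposed as replacements for cross-entropy. We determine how much any replacement can gain. For every continuous criterion on label distributions, we give an exact variational formula for the best risk that loss minimization can guarantee when the model class has approximation error $\varepsilon$. Bounded Lipschitz losses approach this value. No other function of one model and the whole training set does better, at any sample size.

We then evaluate the formula for the Jeffries–Matusita (squared Hellinger) distance on $M$ classes. With one label per example the value is $(1+o(1))\,\varepsilon\log(M/\varepsilon)$, and label-smoothed cross-entropy attains it, including the constant. Once the scale is fixed, this loss also has the least possible Lipschitz constant and maximum value, up to constant factors. We find the order of the value for every generalized Jeffries–Matusita distance. For fixed $M$, we show that $\Theta(\varepsilon^{-1/2})$ labels per example are necessary and sufficient to remove the logarithm.

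## 1 Introduction

A neural network that outputs a distribution over labels is usually trained with the Kullback–Leibler (KL) divergence, or equivalently cross-entropy. Akbari et al. [1] proposed the generalized Jeffries–Matusita (GJM) distance instead, because their generalization bound for SGD improves when the loss has a smaller Lipschitz constant and maximum value. Lashkari and Gheibi [2] argued for the same guideline under Adam and AdamW. Both works concern label distribution learning [3], in which every example carries a full distribution. The work [2] ends by posing the task of replacing cross-entropy when only labels are observed.

Bounds on the gap between training and test loss cannot settle that task. Dividing a loss by ten divides its Lipschitz constant, maximum value and gap by ten, and leaves its minimizers unchanged. We therefore fix the criterion by which the output model is judged, and ask which training objective gives the best guarantee for it. The competitors include nonconvex losses, batch losses, trimmed losses and regularizers.

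We make four contributions. First, we prove a duality theorem that identifies the best guarantee of a loss, together with the exact cost of limiting its Lipschitz constant and maximum value (Theorem 1). Second, we prove that the same value bounds every objective, so an average of per-example losses is as strong as any other way of scoring a model (Theorem 2). Third, we show that smoothed cross-entropy is optimal for the Jeffries–Matusita distance itself, in risk, Lipschitz constant and maximum value (Theorems 3 and 4). Fourth, we treat all other GJM exponents, and the passage from single labels to label distributions (Theorems 5 and 6).

## 2 Related Work

The guideline of [1, 2] comes from uniform stability [4], and it led to the single-label loss $1-\sqrt{p_y}$ in [5]. We do not use the stability bounds of these works. Calibration theory [6] converts excess loss into excess risk. Ben-David et al. [7] showed that the hinge loss is essentially the best convex surrogate for linear classification with a margin. Our optimization ranges over all objectives.

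Maximum likelihood loses a logarithmic factor in Hellinger distance under misspecification. The upper bound follows from a classical comparison with the KL divergence [8]. The $\rho$-estimator [9] avoids this factor by testing models against each other. The work closest to ours is that of Rohatgi et al. [10]. They give sharp bounds for the log loss, and prove that objectives built token by token lose a factor proportional to the sequence length. Aiyer et al. [11] formalize the evaluation of a model by a score, and show that perplexity fails for total variation. These lower bounds concern particular scores or token-wise learners. Ours holds for every score and is exact.

Several of our tools have precedents. Błasiok et al. [12] exhibit a limit on what the joint law of prediction and label reveals about distance to calibration. Cycles that obstruct a scoring function go back to cyclic monotonicity [13]. Lemma 1 adapts the reverse hypercontractivity of Mossel, Oleszkiewicz and Sen [14] to noise drawn from a different measure. Its use here follows the spirit of Mossel's quantitative Arrow theorem [15]. Losses with several labels per example were studied in [16], and our lower bound for them uses the polynomial method, as in [17].

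## 3 Preliminaries

The labels are $0,\dots,M-1$, where $M\ge2$. Let $\Delta$ be the simplex of label distributions and $e_y$ the point mass at $y$. An input $x$ has an unknown label distribution $q(x)\in\Delta$. The training set $S=((x_i,z_i))_{i\le N}$ is i.i.d., and $z_i$ consists of $k$ independent labels drawn from $q(x_i)$. Single-label learning is the case $k=1$. We take the input space to be $\mathbb N$. The upper bounds hold unchanged on any input space.

Logarithms are natural, and $\log^+=\max\{\log,0\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

**Definition 1 (Risk).** A *criterion* is a continuous function $d:\Delta^2\to[0,2]$ with $d(q,q)=0$. The risk of a model $f:\mathbb N\to\Delta$ is $R(f)=\mathbb E\,d(f(x),q(x))$. For a finite class $F$, let $\mathrm{OPT}=\min_{f\in F}R(f)$.

**Definition 2 (Loss).** A loss is a real function $\ell(p,z)$ of a prediction and a tuple of $k$ labels. We write $\bar\ell(p,q)=\mathbb E_{z\sim q^{\otimes k}}\ell(p,z)$. The class $\mathcal L(\gamma,L)$ consists of the losses with values in $[0,L]$ that are $\gamma$-Lipschitz in $p$ for the Euclidean norm.

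**Definition 3 (Objective).** An objective is any measurable function $J(f,S)$ with values in $\mathbb R\cup\{+\infty\}$. It may use all values of $f$, including those outside the sample. It may not depend on the other models in $F$.

Guarantees are required of every minimizer of $J(\cdot,S)$ over $F$. Otherwise an arbitrary algorithm could be hidden in the tie-breaking rule.

## 4 Formulation of the Loss Selection Problem

Suppose that $\mathrm{OPT}\le\varepsilon$. We seek the smallest risk that an objective can guarantee, uniformly over distributions and classes, when $N$ is large compared with $\log|F|$. The objective may be designed with knowledge of $d,M,k,N$ and $\varepsilon$.

For a loss $\ell$ and $C\ge0$, let $\tau_C(\ell)$ be the least $\tau$ such that
$$d(b,q)\le C\,d(g,q)+\tau+\bar\ell(b,q)-\bar\ell(g,q)\qquad\text{for all }q,g,b\in\Delta. \tag{1}$$
Taking $q=g=b$ shows that $\tau_C(\ell)\ge0$. The dual object is a pair of predictors, one good and one bad, that look the same when each is examined alone.

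**Definition 4 (Twin).** Let $(Q,G,B)$ be a random element of $\Delta^3$, and given it draw $Z\sim Q^{\otimes k}$. The triple is a *twin* if $(G,Z)$ and $(B,Z)$ have the same law. Write $R_G=\mathbb E\,d(G,Q)$ and $R_B=\mathbb E\,d(B,Q)$, and define
$$\Phi(\varepsilon)=\sup\{R_B:\ (Q,G,B)\text{ is a twin with }R_G\le\varepsilon\}.$$

Mixtures of twins are twins. Hence $\Phi$ is concave and nondecreasing, and it is continuous on $(0,\infty)$. Mixing any twin with one in which $Q=G=B$ gives
$$\Phi(\varepsilon)\ge\min\{1,\varepsilon/R_G\}\,R_B. \tag{2}$$

### 4.1 Criteria and Loss Functions for Label Distributions

The GJM distance with exponent $\alpha\in(0,1]$ is
$$d_\alpha(p,q)=\sum_y|p_y^\alpha-q_y^\alpha|^{1/\alpha}\le\|p-q\|_1.$$
We write $H=d_{1/2}$, which is the case used in [1, 2]. If $q(x)$ itself is observed, one can train with $d$, and the risk tends to $\mathrm{OPT}$. With sampled labels this substitution fails. Indeed $H(p,e_y)=2(1-\sqrt{p_y})$, and its expectation is minimized at $p_y\propto q_y^2$.

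For $\lambda\in(0,1]$ let $\tilde p_y=(1-\lambda)p_y+\lambda/M$. The *smoothed cross-entropy* applies this map to both the prediction and the label:
$$\ell_\lambda(p,y)=-\sum_j(\tilde e_y)_j\log\tilde p_j.$$
It belongs to $\mathcal L(M/\lambda,\log(M/\lambda))$.

## 5 Duality and Generalization Analysis

In this section $d$, $M$ and $k$ are arbitrary. All lemmas are proved in Appendix A.

### 5.1 Loss Functions

For any law $\pi$ of $(Q,G,B)$, let
$$D_{\gamma,L}(\pi)=\max_{\ell\in\mathcal L(\gamma,L)}\mathbb E[\ell(B,Z)-\ell(G,Z)].$$
This is a bounded-Lipschitz distance between the laws of $(B,Z)$ and $(G,Z)$. For $\gamma,L>0$ it vanishes exactly on twins.

**Theorem 1.**

(a) *Let $\ell\in\mathcal L(\gamma,L)$ and $C\ge0$. With probability at least $1-\delta$, every $\hat f\in F$ whose average training loss is within $\zeta$ of the minimum satisfies*
$$R(\hat f)\le C\cdot\mathrm{OPT}+\tau_C(\ell)+\zeta+L\sqrt{2\log(|F|/\delta)/N}.$$

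(b) *For all $\gamma,L>0$ and $C\ge0$,*
$$\min_{\ell\in\mathcal L(\gamma,L)}\tau_C(\ell)=\max_\pi\{R_B-C R_G-D_{\gamma,L}(\pi)\}.$$

(c) *For $\varepsilon>0$, we have $\Phi(\varepsilon)=\inf\{C\varepsilon+\tau_C(\ell)\}$, where the infimum is over $C\ge0$ and bounded Lipschitz losses.*

*Proof.* (a) Let $f^*$ attain $\mathrm{OPT}$. Integrate (1) over $x$ with $b=\hat f(x)$ and $g=f^*(x)$. Then apply Hoeffding's inequality to $\ell(f(x),z)-\ell(f^*(x),z)\in[-L,L]$, with a union bound over $f\in F$.

(b) We have
$$\tau_C(\ell)=\max_\pi\{R_B-CR_G-\mathbb E[\ell(B,Z)-\ell(G,Z)]\}.$$
The expression in braces is affine and continuous in each of $\ell$ and $\pi$. The set $\mathcal L(\gamma,L)$ is convex and compact in the uniform norm. The set of laws on $\Delta^3$ is convex and weakly compact. The minimax theorem [18] therefore allows us to exchange the minimum and the maximum.

(c) Integrating (1) over a twin cancels the loss terms, so $\Phi(\varepsilon)\le C\varepsilon+\tau_C(\ell)$.

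Conversely, let $C\ge0$ be a supergradient of $\Phi$ at $\varepsilon$. Every twin then satisfies $R_B-CR_G\le\Phi(\varepsilon)-C\varepsilon$. Let $\pi_j$ attain the maximum $v_j\ge0$ in (b) for $\gamma=L=j$. Since $D_{j,j}=jD_{1,1}$, we get $D_{1,1}(\pi_j)\le2/j$. A subsequence of $\pi_j$ converges weakly, and its limit is a twin because $D_{1,1}$ is lower semicontinuous. Along this subsequence, $\limsup v_j\le\Phi(\varepsilon)-C\varepsilon$. ∎

Part (a) applies to any optimizer, including Adam and AdamW, through its optimization error $\zeta$. Part (b) gives the cost that a bound on the train–test gap omits: lowering $\gamma$ and $L$ weakens the penalty $D_{\gamma,L}$.

### 5.2 Arbitrary Objectives

A twin forces a tie in expected loss. A general objective needs a further argument, because one of two identically distributed scores can be the smaller one with probability close to one. We rule this out by adding a little noise. The following estimate does not depend on the number of coordinates.

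**Lemma 1.** *Let $\nu,\mu_1,\dots,\mu_n$ be probability measures on $\Delta$ with $\mu_i\le W\nu$, and let $\rho\in(0,1)$. Let the kernel $\mathcal K$ replace each coordinate of a point of $\Delta^n$, independently with probability $\rho$, by a fresh draw from $\nu$. Put $\mu=\bigotimes_i\mu_i$, $\mu'=\mu\mathcal K$ and*
$$\kappa=\frac{\rho}{1+2\log(1+W/\rho)}.$$
*Then every measurable $\mathcal A\subseteq\Delta^n$ satisfies*
$$\mathbb E_{b\sim\mu}\log\mathcal K(b,\mathcal A)\ge\kappa^{-1}\log\mu'(\mathcal A).$$

**Theorem 2.** *Fix a twin and $\rho,\delta\in(0,1)$. Take $\kappa$ from Lemma 1 with $W=M^k$, and let*
$$m=\big\lceil(4/\delta)^{4/(\kappa\delta)}\log(4/\delta)\big\rceil.$$
*For every $N$ and every objective $J$, there are a distribution and models $f_0,\dots,f_m$ such that*
$$R(f_0)\le R_G+3\rho,\qquad R(f_j)\ge R_B-3\rho\quad(1\le j\le m), \tag{3}$$
*and $\min_{j\ge1}J(f_j,S)\le J(f_0,S)$ with probability at least $1-\delta$.*

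*Proof.* Let $\mu_z$ be the common conditional law of $G$ and of $B$ given $Z=z$. It is chosen arbitrarily if $z$ has probability zero. Put $\nu=M^{-k}\sum_z\mu_z$, so that $\mu_z\le W\nu$.

We construct a random instance whose inputs are uniform on $\{1,\dots,n\}$. For each such $x$, draw an independent copy $(Q_x,G_x,B_x,Z_x)$ and set $q(x)=Q_x$. Using independent noise, draw $f_0$ from $\mathcal K((G_x)_x,\cdot)$ and draw $f_1,\dots,f_m$ from $\mathcal K((B_x)_x,\cdot)$. All models equal $e_0$ on the remaining inputs. The noise changes an expected risk by at most $2\rho$. By the law of large numbers, (3) holds with probability tending to one as $n\to\infty$.

Draw the inputs $x_1,\dots,x_N$ and let $S'=((x_i,Z_{x_i}))_i$. Given the instance, the $Z_x$ are independent with laws $q(x)^{\otimes k}$. So $S'$ can be coupled to a true sample $S$ in such a way that they differ only when an input repeats. This has probability at most $N^2/n$.

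Now condition on the sampled inputs and on all of $Z_1,\dots,Z_n$. This fixes $S'$. Both $(G_x)_x$ and $(B_x)_x$ have law $\mu=\bigotimes_x\mu_{Z_x}$, so $f_0$ has law $\mu'$. Put $\delta'=\delta/4$ and choose a quantile $t$ with
$$\mu'\{J(\cdot,S')<t\}\le\delta'\le\mu'(\mathcal A),\qquad\text{where }\mathcal A=\{J(\cdot,S')\le t\}.$$
Three estimates follow.

- We have $J(f_0,S')\ge t$, except with probability $\delta'$.
- By Lemma 1 and Markov's inequality, $\mathcal K((B_x)_x,\mathcal A)\ge(\delta')^{1/(\kappa\delta')}$, except with probability $\delta'$.
- When the latter holds, the choice of $m$ puts some $f_j$ with $j\ge1$ in $\mathcal A$, except with probability $\delta'$.

Thus, for large $n$, both (3) and $\min_{j\ge1}J(f_j,S)\le J(f_0,S)$ hold with probability greater than $1-\delta$ over the instance and the sample. Some fixed instance has the same property. ∎

The proof also covers randomized objectives, by conditioning on their random seed.

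**Corollary 1.** *For $\varepsilon>0$, the value $\Phi(\varepsilon)$ is the exact threshold of the loss selection problem, in the following sense.*

(a) *If $v>\Phi(\varepsilon)$, there are a bounded Lipschitz loss and a constant $c$ with this property. Whenever $\mathrm{OPT}\le\varepsilon$ and $N\ge c\log(|F|/\delta)$, with probability at least $1-\delta$ every minimizer has risk at most $v$.*

(b) *If $v<\Phi(\varepsilon)$ and $\delta\in(0,1)$, there is an $m$ with this property. For every $N$ and every objective, on some instance with $|F|\le m+1$ and $\mathrm{OPT}\le\varepsilon$, with probability at least $1-\delta$ a minimizer has risk greater than $v$.*

*Proof.* Part (a) follows from Theorem 1(a) and (c). For (b), continuity of $\Phi$ gives $\rho\in(0,1)$ and a twin with $R_G\le\varepsilon-3\rho$ and $R_B>v+3\rho$. Apply Theorem 2. ∎

## 6 Evaluation for the Jeffries–Matusita Distances

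Throughout this section $0<\varepsilon\le1$. Our twins come from martingales. The bad model lags one step behind the truth. The good model is exact, except on a small set of inputs that closes the cycle.

**Lemma 2.** *Let $k=1$, and let $P_0,\dots,P_T$ be a $\Delta$-valued martingale with $P_0$ constant. Fix $p_\star\in\Delta$. Put $P'_0=p_\star$ and $P'_t=P_t$ for $t\ge1$. There is a twin with*
$$R_G=\frac{\mathbb E\,d(p_\star,P_T)}{T+1},\qquad R_B=\frac1{T+1}\sum_{t=1}^T\mathbb E\,d(P'_{t-1},P_t).$$

Write $\chi(p)=1-p_0$ for the mass outside label $0$.

**Lemma 3.** *Let $1\le n\le M-1$ and $0<s\le\sigma\le1/2$. Put $a=(1-\sigma)^{-2}$ and $u_t=a^ts/n$. Let $A_0=\{1,\dots,n\}$. Let $A_t$ be a uniformly random subset of $A_{t-1}$ whose size is $|A_{t-1}|/a$, rounded randomly to an adjacent integer so as to preserve the mean. Let $P_t$ put mass $u_t$ on each label of $A_t$ and the rest on label $0$. As long as $u_t\le\sigma^2$, this is a $\Delta$-valued martingale with*
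$$\chi(P_t)\le2\sigma,\qquad\mathbb E\chi(P_t)=s,\qquad\mathbb EH(P_{t-1},P_t)\ge2\sigma s.$$

### 6.1 Optimality of Cross-Entropy

The next lemma is a form of the classical comparison in [8].

**Lemma 4.** *Let $k=1$, $d=H$ and $\theta>0$. The loss $(1+\theta)\ell_\lambda$ satisfies (1) with $C=(1+\theta)(2+\log(M/\lambda))$ and $\tau=8\lambda(1+1/\theta)$.*

**Theorem 3.** *Let $k=1$, $d=H$ and $\Lambda=\log(M/\varepsilon)$. Then $\Phi(\varepsilon)\asymp\min\{1,\varepsilon\Lambda\}$. Moreover, uniformly in $M$,*
$$\Phi(\varepsilon)=(1+o(1))\,\varepsilon\log(M/\varepsilon)\qquad\text{as }\varepsilon\Lambda\to0.$$
*Smoothed cross-entropy with $\lambda=\varepsilon$ attains both upper bounds.*

*Proof.* Lemma 4 with $\lambda=\varepsilon$ and $\theta=\Lambda^{-1/2}$ gives $C\varepsilon+\tau=(1+O(\Lambda^{-1/2}))\varepsilon\Lambda$. Together with Theorem 1 and $H\le2$, this proves the upper bounds. Note that $\varepsilon\Lambda\to0$ forces $\Lambda\to\infty$.

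For the lower bounds, fix $\sigma\in(0,1/2]$ and let $\Lambda$ be large. Use Lemma 3 with $n=M-1$ and $s=\min\{\sigma,\varepsilon\Lambda/\sigma\}$. Let $T$ be the largest integer with $u_T\le\sigma^2$. Then
$$T+1>\frac{\Lambda-\log\Lambda-\log(2/\sigma^3)}{\log a}.$$
We have $H(e_0,p)=2-2\sqrt{1-\chi(p)}\le\chi(p)(1+\chi(p))$. So Lemma 2 with $p_\star=e_0$ gives a twin with
$$R_G\le\frac{(1+2\sigma)s}{T+1},\qquad R_B\ge\frac{2\sigma s(T-1)}{T+1}.$$
For $T\ge3$ we have $R_B\ge\sigma s$. By (2), as $\Lambda\to\infty$,
$$\Phi(\varepsilon)\ge\min\{\sigma^2,\ \varepsilon\Lambda,\ (c_\sigma-o(1))\varepsilon\Lambda\},\qquad c_\sigma=\frac{2\sigma}{(1+2\sigma)\log a}.$$
Since $c_\sigma\to1$ as $\sigma\to0$, the asymptotic formula follows.

Taking $\sigma=1/2$ gives $\Phi(\varepsilon)\gtrsim\min\{1,\varepsilon\Lambda\}$ whenever $\Lambda\ge\Lambda_0$, for an absolute constant $\Lambda_0$. In the remaining case $\varepsilon>e^{-\Lambda_0}$, and so $\Phi(\varepsilon)\ge\Phi(e^{-\Lambda_0})\gtrsim1$. ∎

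The logarithm is not forced by the data. The $\rho$-estimator has risk $O(\mathrm{OPT}+\log(|F|/\delta)/N)$ with probability $1-\delta$ [9, 10]. The logarithm is the cost of scoring one model at a time. For multi-label and sequence outputs this cost is linear in the length.

**Corollary 2.** *Let $k=1$ and $d=H$, and let the labels be the binary strings of length $n\ge50$. For every $N$ and every objective, there is an instance with $\log|F|=O(n^2)$ and $\mathrm{OPT}\le5/n$ on which, with probability at least $0.99$, a minimizer has risk at least $1/2$.*

*Proof.* Let $P_t$ be the law of a uniform string given its first $t$ bits. Then $H(P_{t-1},P_t)=2-\sqrt2$. Apply Lemma 2 with $T=n$ and $p_\star=P_0$, and then Theorem 2 with $\rho=1/n$. ∎

### 6.2 Lipschitz Constant and Maximum Value

To compare Lipschitz constants, we fix the scale of a loss by requiring that its excess control the risk:
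$$H(p,q)\le\bar\ell(p,q)-\bar\ell(q,q)+\tau\qquad\text{for all }p,q\in\Delta. \tag{4}$$
This is the case $g=q$ of (1), so it involves no misspecification.

**Theorem 4.** *Let $k=1$ and $0<\tau\le1/8$. Every $\ell\in\mathcal L(\gamma,L)$ that satisfies (4) has*
$$\gamma\ge\frac{M-1}{16\tau},\qquad L\ge\frac12\log_4\frac{M-1}{512\tau}.$$
*The loss $2\ell_{\tau/16}$ satisfies (4) with $\gamma=32M/\tau$ and $L=2\log(16M/\tau)$.*

*Proof.* The last statement is Lemma 4 with $\theta=1$.

Let $n=M-1$ and $u=4\tau/n$. Let $q_1,\dots,q_n$ be independent and uniform on $\{0,u\}$, with the remaining mass on label $0$. Let $p$ be an independent copy of $q$. Then $\mathbb EH(p,q)\ge nu/2=2\tau$. With $h_j(q)=\ell(q,j)-\ell(q,0)$, inequality (4) gives
$$\tau\le\mathbb E[\bar\ell(p,q)-\bar\ell(q,q)]=\sum_{j=1}^n\mathbb E[(u/2-q_j)h_j(q)].$$
Switching $q_j$ between its two values changes $h_j$ by at most $2\sqrt2\gamma u$. Hence each summand is at most $\gamma u^2$, and $\tau\le16\gamma\tau^2/n$.

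Next use Lemma 3 with $\sigma=1/2$, $s=2\tau$ and $T=\lfloor\log_4(n/(8\tau))\rfloor$. Apply (4) to the pairs $(P_{t-1},P_t)$ and sum over $t$. Since $\bar\ell$ is linear in its second argument, the sum telescopes:
$$T\tau\le\bar\ell(P_0,P_0)-\mathbb E\bar\ell(P_T,P_T)\le\tau+\mathbb E[\bar\ell(e_0,P_T)-\bar\ell(P_T,P_T)].$$
The second inequality uses (4) at $(e_0,P_0)$. In the last expectation, label $0$ contributes at most $\tau$, by (4) with $q=e_0$. The other labels contribute at most $Ls$. Thus $T\le2+2L$, which gives the bound on $L$. ∎

So for estimating label distributions from single labels, the guideline of [1, 2] selects smoothed cross-entropy, up to constant factors.

### 6.3 Other Exponents

For a label $y$, put $w=\max\{B_y,Q_y\}$ and $\eta=|B_y-Q_y|/w$. For an expression $U(w,\eta)$, write $\langle U\rangle_B=\mathbb E\sum_yU(w,\eta)$, omitting the terms with $w=0$. Define $\langle U\rangle_G$ in the same way. We have $\langle w\rangle\le2$. Let $r=1/\alpha$. Since $\alpha\eta\le1-(1-\eta)^\alpha\le\eta$,
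$$\alpha^r\langle w\eta^r\rangle_B\le\mathbb E\,d_\alpha(B,Q)\le\langle w\eta^r\rangle_B, \tag{5}$$
and likewise for $G$. By Hölder's inequality, (5) also gives
$$d_\alpha(p,q)\ge\alpha^r2^{1-r}\|p-q\|_1^r. \tag{6}$$

**Lemma 5.** *Let $\omega$ be nonincreasing on $(0,1]$, with $0\le\omega(t)\le1/t$ and $I=\int_0^1\omega<\infty$. For any $k$, every twin satisfies*
$$\langle w^2\eta^2\omega(w)\rangle_B\le2\langle w\eta^2\rangle_G+2I\langle w\mathbf 1\{\eta>1/2\}\rangle_G.$$

**Theorem 5.** *Let $k=1$ and $d=d_\alpha$. With constants that depend only on $\alpha$,*
$$\Phi(\varepsilon)\asymp\begin{cases}\min\{1,\ (\varepsilon\log M)^{1/(2\alpha)}\},&1/2<\alpha\le1,\\[2pt]\min\{1,\ \varepsilon^{2\alpha}+\varepsilon\log M\},&0<\alpha<1/2.\end{cases}$$

*Proof. Upper bounds.* Take a twin with $R_G\le\varepsilon$. By (5), $\langle w\mathbf 1\{\eta>1/2\}\rangle_G\lesssim\varepsilon$.

If $\alpha>1/2$, let $\beta=2\alpha-1$ and $\omega(t)=\min\{1,(Mt)^\beta\}/t$. Then $I=1/\beta+\log M$. Since $r<2$, we have $\langle w\eta^2\rangle_G\lesssim\varepsilon$. Hölder's inequality and Lemma 5 give
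$$\langle w\eta^r\rangle_B\le\langle w^2\eta^2\omega(w)\rangle_B^{r/2}\,\langle\max\{w,1/M\}\rangle_B^{1-r/2}\lesssim(\varepsilon\log M)^{r/2}.$$

If $\alpha<1/2$, let $\omega(t)=1/(t+\varepsilon/M)$. Then $I=\log(1+M/\varepsilon)$ and $w^2\omega(w)\ge w-\varepsilon/M$. Hölder's inequality gives $\langle w\eta^2\rangle_G\lesssim\varepsilon^{2\alpha}$. Hence
$$R_B\le\langle w\eta^2\rangle_B\lesssim\varepsilon+\varepsilon^{2\alpha}+I\varepsilon\lesssim\varepsilon^{2\alpha}+\varepsilon\log M.$$

*Lower bounds.* Identify $2^n$ of the labels with bit strings, where $n=\lfloor\log_2M\rfloor$. Fix an integer $j\ge1$. We build a martingale of product distributions, starting from the uniform one and treating the bits in order. The probability of the current bit takes $j^2$ steps of a simple random walk with step $1/(8j)$, stopped on reaching $1/4$ or $3/4$. In one further step it jumps to $0$ or $1$, preserving its mean. Thus $T=n(j^2+1)$.

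By Kolmogorov's maximal inequality, each walk is stopped with probability at most $1/4$. So each of its steps has $\ell_1$ length $1/(4j)$ with probability at least $3/4$. By (6) and Lemma 2 with $p_\star=P_0$, there is a twin with
$$R_G\le\frac2{nj^2},\qquad R_B\gtrsim j^{-r}.$$
Taking $j=\lceil\sqrt{2/(n\varepsilon)}\rceil$ settles the case $\alpha>1/2$. Taking $j=1$ and using (2) gives $\Phi(\varepsilon)\gtrsim\min\{1,\varepsilon\log M\}$.

For $\alpha<1/2$ it remains to obtain the term $\varepsilon^{2\alpha}$. Keep only the first $T=j^2$ steps. Each changes every probability by a relative amount $O(1/j)$, so $d_\alpha(P_{t-1},P_t)\lesssim j^{-r}$ by (5). The final position of the walk has variance at least $3/256$, so $\mathbb E\,d_\alpha(P_0,P_T)\gtrsim1$ by (6). Exchanging $G$ and $B$ in Lemma 2 gives a twin with $R_G\lesssim j^{-r}$ and $R_B\gtrsim j^{-2}$. Take $j=\lceil c\,\varepsilon^{-\alpha}\rceil$ with $c$ large. ∎

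For fixed $M$, the exponent $\alpha=1/2$ is therefore the only one at which single labels cost less than a power of $\varepsilon$.

### 6.4 Several Labels per Example

We use Markov's polynomial inequality: a polynomial of degree $j$ that is bounded by $A$ on an interval of length $l$ has derivative bounded by $2j^2A/l$ there.

**Lemma 6.** *For an integer $j\ge1$ and $\theta\ge j^{-2}$, there is a polynomial $\Psi_{j,\theta}$ of degree $j-1$, with coefficients continuous in $\theta$, such that $2/3\le(v+\theta)\Psi_{j,\theta}(v)\le4/3$ for $v\in[0,1]$.*

**Theorem 6.** *For $d=H$ and all $M$ and $k$,*
$$\min\Big\{1,\ \varepsilon+\varepsilon\log^+\frac M{k^2\varepsilon+k^4\varepsilon^2}\Big\}\lesssim\Phi(\varepsilon)\lesssim\varepsilon+\varepsilon\log^+\frac M{k^2\varepsilon}.$$
*In particular, for fixed $M$ and $\varepsilon\to0$, we have $\Phi(\varepsilon)=O(\varepsilon)$ if and only if $k=\Omega(\varepsilon^{-1/2})$.*

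*Proof. Upper bound.* Take a twin with $R_G\le\varepsilon$. Lemma 5 with $\omega(t)=\mathbf 1\{t\le k^{-2}\}/(t+\varepsilon/M)$, together with (5), gives
$$\langle w\eta^2\mathbf 1\{w\le k^{-2}\}\rangle_B\lesssim\varepsilon+\varepsilon\log\Big(1+\frac M{k^2\varepsilon}\Big).$$
This suffices when $k=1$. Otherwise put $j=k-1$ and
$$h(p,q)=\sum_y(p_y-q_y)^2\,\Psi_{j,\,p_y+j^{-2}}(q_y)\asymp\sum_y\frac{(p_y-q_y)^2}{p_y+q_y+k^{-2}}.$$
Each summand of $h$ is a polynomial of degree $k$ in $q_y$. For $i\le k$, the power $q_y^i$ is the probability that the first $i$ labels all equal $y$. The twin property therefore gives $\mathbb Eh(B,Q)=\mathbb Eh(G,Q)\lesssim\varepsilon$. Hence $\langle w\eta^2\mathbf 1\{w>k^{-2}\}\rangle_B\lesssim\varepsilon$. Add the two estimates and use (5).

*Lower bound.* Put $\Gamma=\Phi(\varepsilon)/\varepsilon$. Twins with $G=B$ show that $\Gamma\ge1$. We may assume that $s:=4\Phi(\varepsilon)\le1/2$. By Theorem 1(c), some loss satisfies (1) with $C\le2\Gamma$ and $\tau\le s/2$.

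Let $V(p,q)=\bar\ell(p,q)-\bar\ell(e_0,q)$. This is a polynomial of degree at most $k$ in $q_1,\dots,q_{M-1}$. Applying (1) with $(g,b)=(p,e_0)$ and with $(g,b)=(e_0,p)$ gives
$$|V(p,q)|\le2C(\chi(p)+\chi(q))+\tau. \tag{7}$$

We first show that $V$ is nearly linear near $e_0$. Put $\theta=s+k^{-2}$, $\Psi=\Psi_{k,\theta}$ and $\Omega=\{q\in\Delta:\chi(q)\le\min\{\theta,1/2\}\}$. Fix $p\in\Omega$. By (7), the polynomial $U(q)=V(p,q)\Psi(\chi(q))$ is $O(\Gamma)$ on $\Delta$. Its degree is at most $2k$.

From any $q\in\Omega$, any two of the coordinates $q_1,\dots,q_{M-1}$ can each be increased by $1/4$ within $\Delta$. So Markov's inequality bounds the first and second partial derivatives of $U$ on $\Omega$ by $O(\Gamma k^2)$ and $O(\Gamma k^4)$. It also gives $|\Psi'|\lesssim k^2/\theta$ and $|\Psi''|\lesssim k^4/\theta$. Since $\Psi(\chi(q))\ge1/(3\theta)$ on $\Omega$, the quotient rule yields
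$$|\partial_{q_i}\partial_{q_j}V(p,q)|\lesssim\Gamma\theta k^4\qquad(p,q\in\Omega). \tag{8}$$

Use Lemma 3 with $\sigma=1/2$, so that $a=4$. Let $n\ge M/4$ be the largest power of four not exceeding $M-1$. Let $T$ be the largest integer with $u_T\le1/(4\theta k^4)$, and note that this bound is at most $1/(4k^2)$. We claim that $T\le c\Gamma$ for an absolute constant $c$. For this we may assume $T\ge1$.

A step of the martingale can be carried out in stages. Split $A_{t-1}$ at random into groups of four and, one group at a time, move the mass of the group to a uniformly chosen member. If only one label remains, there is a single stage, in which it survives with probability $1/4$. Every intermediate point has $\chi\le\max\{s,u_T\}$, so it lies in the convex set $\Omega$.

Each stage has conditional mean zero and moves $(q_1,\dots,q_{M-1})$ by at most $6u_{t-1}$ in $\ell_1$. There are at most $|A_{t-1}|$ stages, and $\mathbb E|A_{t-1}|\,u_{t-1}=s$. Taylor's theorem and (8) give
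$$\big|\mathbb E[V(P_{t-1},P_t)-V(P_{t-1},P_{t-1})]\big|\lesssim\Gamma\theta k^4s\,u_{t-1}.$$
These errors sum to $O(\Gamma s)$ over $t\le T$. On the other hand, (1) with $q=g=P_t$ and $b=P_{t-1}$ gives
$$s/2\le\mathbb E[V(P_{t-1},P_t)-V(P_t,P_t)].$$
Summing over $t$ and using (7), we obtain
$$Ts/2\le V(P_0,P_0)-\mathbb EV(P_T,P_T)+O(\Gamma s)=O(\Gamma s).$$
This proves the claim.

Finally, $T+1>\log_4\big(n/(4s\theta k^4)\big)$, and $s\theta k^4\le16\Gamma^2(k^2\varepsilon+k^4\varepsilon^2)$. Therefore
$$\log^+\frac M{k^2\varepsilon+k^4\varepsilon^2}\lesssim\Gamma+\log\Gamma\lesssim\Gamma.\qquad∎$$

## 7 Conclusion

The best guarantee available from any training objective is $\Phi(\varepsilon)$, and bounded Lipschitz losses approach it. For the Jeffries–Matusita distance with single labels, smoothed cross-entropy attains this value asymptotically, with the least possible order of Lipschitz constant and maximum value. A better guarantee over arbitrary classes requires richer supervision or a method that uses the models jointly.

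These are worst-case statements about minimizers. They do not exclude gains on a particular architecture, gains in classification accuracy, or gains from the implicit bias of an optimizer. One quantitative question remains open. For small $\varepsilon$, Theorem 6 places the number of labels needed for a constant approximation factor between the orders $M^{1/4}\varepsilon^{-1/2}$ and $M^{1/2}\varepsilon^{-1/2}$. We do not know the correct power of $M$.

## A Appendix: Proofs of Lemmas

### A.1 Proof of Lemma 1

For measurable $U$ bounded between two positive constants, we prove
$$\mathbb E_\mu\log\mathcal KU\ge\log\|U\|_{L^\kappa(\mu')}. \tag{A.1}$$
The lemma follows by taking $U=\mathbf 1_{\mathcal A}+c$ and letting $c\downarrow0$.

First let $n=1$, and normalize so that $\mathbb E_\nu U=1$. Put $\psi(u)=(u^\kappa-1)/\kappa$ and $h(u)=u-1-\psi(u)\ge0$. Using $\log t\le t-1$ and then $\mu\le W\nu$,
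$$\log\|U\|_{L^\kappa(\mu')}\le(1-\rho)\mathbb E_\mu\psi(U)-\rho\,\mathbb E_\nu h(U)\le\mathbb E_\mu\Big[(1-\rho)\psi(U)-\frac\rho Wh(U)\Big].$$
It therefore suffices to show that
$$g(u)=\log(\rho+(1-\rho)u)-(1-\rho)\psi(u)+\frac\rho Wh(u)\ge0\qquad(u>0).$$
We have $g(1)=0$ and
$$ug'(u)=(1-\rho)\Big[\frac u{\rho+(1-\rho)u}-u^\kappa\Big]+\frac\rho W(u-u^\kappa).$$

For $u\le1$, the AM–GM inequality bounds the fraction in brackets by $u^\rho\le u^\kappa$. So $g'(u)\le0$.

For $u=e^s\ge1$, that fraction equals $(1-\rho(1-e^{-s}))^{-1}$, which is at least $e^{\rho s/(1+s)}$. If $s\le2\log(1+W/\rho)$, this is at least $u^\kappa$, and both terms are nonnegative. For larger $s$, the bound $\kappa\le1/2$ gives $u^{1-\kappa}\ge1+W/\rho$. The second term is then at least $u^\kappa$, while the first is at least $-u^\kappa$. In both cases $g'(u)\ge0$. Hence $g\ge0$.

For general $n$, use induction, splitting the coordinates into two blocks:
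$$\mathbb E_{\mu_1\otimes\mu_2}\log\mathcal K_1\mathcal K_2U\ge\mathbb E_{\mu_2}\log\|\mathcal K_2U\|_{L^\kappa(\mu'_1)}\ge\mathbb E_{\mu_2}\log\mathcal K_2\|U\|_{L^\kappa(\mu_1')}\ge\log\|U\|_{L^\kappa(\mu'_1\otimes\mu'_2)}.$$
The middle step is the reverse Minkowski inequality for $0<\kappa<1$. ∎

### A.2 Proof of Lemma 2

Choose $t$ uniformly from $\{0,\dots,T\}$, independently of the martingale. Set
$$(Q,G,B)=\begin{cases}(P_T,\ p_\star,\ P_T),&t=0,\\(P_t,\ P_t,\ P'_{t-1}),&t\ge1.\end{cases}$$
Let $\mu_t$ be the law of $(P'_t,y)$, where $y$ is drawn from $P_t$. Given $t$, the pair $(G,Z)$ has law $\mu_t$. For $t=0$ this uses $\mathbb EP_T=P_0$. By the martingale property, $(B,Z)$ has law $\mu_{t-1}$ when $t\ge1$. It has law $\mu_T$ when $t=0$. Both pairs thus have law $(T+1)^{-1}\sum_t\mu_t$. The formulas for the risks follow from $d(q,q)=0$. ∎

### A.3 Proof of Lemma 3

Each label of $A_{t-1}$ survives with probability $1/a$, and its mass is then multiplied by $a$. This gives the martingale property and $\mathbb E\chi(P_t)=s$.

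From $|A_t|\le|A_{t-1}|/a+1$ and $1-1/a\ge\sigma$ we get $|A_t|\le na^{-t}+1/\sigma$. Hence $\chi(P_t)\le s+u_t/\sigma\le2\sigma\le1$.

The labels other than $0$ contribute $s+s-2s/\sqrt a=2\sigma s$ to $\mathbb EH(P_{t-1},P_t)$. ∎

### A.4 Proof of Lemma 4

For $t>0$,
$$(t-1)^2\le2t^2\log t-t^2+1\le(2+2\log^+t)(t-1)^2.$$
The left inequality follows from $\log t\ge1-1/t$. For $t\le1$, the right one follows from $\log v\ge(v-1)-(v-1)^2/2$ with $v=1/t\ge1$. For $t\ge1$, it is equivalent to $2(2t-1)\log t\le(3t-1)(t-1)$, which follows from $\log t\le(t-1/t)/2$.

Take $t^2=\tilde q_y/\tilde p_y\le M/\lambda$, multiply by $\tilde p_y$ and sum over $y$. Joint convexity gives $H(\tilde p,\tilde q)\le H(p,q)$, so
$$H(\tilde p,\tilde q)\le\mathrm{KL}(\tilde q\|\tilde p)\le(2+\log(M/\lambda))H(p,q). \tag{A.2}$$
Also $H(p,\tilde p)\le\|p-\tilde p\|_1\le2\lambda$. Since $\sqrt H$ is a metric,
$$H(b,q)\le(1+\theta)H(\tilde b,\tilde q)+8\lambda(1+1/\theta).$$
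Now use (A.2) and the identity $\mathrm{KL}(\tilde q\|\tilde b)=\mathrm{KL}(\tilde q\|\tilde g)+\bar\ell_\lambda(b,q)-\bar\ell_\lambda(g,q)$. ∎

### A.5 Proof of Lemma 5

Let $\varphi(v)=\int_0^v(v-t)\omega(t)\,dt$ and
$$D(u,v)=\varphi(v)-\varphi(u)-\varphi'(u)(v-u)=\int_u^v(v-t)\omega(t)\,dt.$$
The difference $D(u,v)-\varphi(v)$ is affine in $v$, with bounded coefficients. The twin property therefore gives $\mathbb ED(B_y,Q_y)=\mathbb ED(G_y,Q_y)$ for every $y$.

Put $w=\max\{u,v\}$ and $\eta=|u-v|/w$. Monotonicity of $\omega$ gives $D\ge w^2\eta^2\omega(w)/2$. If $\eta\le1/2$, then $\omega\le2/w$ between $u$ and $v$, so $D\le w\eta^2$. In all cases $D\le wI$. Use the lower bound for $B$ and the upper bounds for $G$, and sum over $y$. ∎

### A.6 Proof of Lemma 6

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and put
$$\Psi_{j,\theta}(v)=\frac1{v+\theta}\Big(1-\frac{\mathsf T_j(1-2v)}{\mathsf T_j(1+2\theta)}\Big).$$
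The expression in parentheses vanishes at $v=-\theta$, so $\Psi_{j,\theta}$ is a polynomial of degree $j-1$. Its coefficients are continuous in $\theta$. On $[0,1]$ we have $|\mathsf T_j(1-2v)|\le1$. Since $\mathsf T_j$ is convex on $[1,\infty)$ and $\mathsf T_j'(1)=j^2$, we have $\mathsf T_j(1+2\theta)\ge1+2j^2\theta\ge3$. The two bounds follow. ∎
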